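\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{satz}{Theorem}[section]
\newtheorem{rem}[satz]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\xrightarrow{\ D\ }}

\begin{document}

\begin{center}
{\LARGE\textbf{Sharp moment thresholds for comparing spectral densities of heavy-tailed time series with unequal sample sizes}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study tests for the equality of two spectral densities which sum a smooth kernel of two raw periodograms. The number of moments that such a test requires is governed by the order $r\ge2$ to which the underlying distance vanishes under the null hypothesis. For regular linear filters of a nonlinear, geometrically dependent bivariate process, and sample sizes $n_1\le n_2\le n_1^C$, we prove that $4r/(2r-1)$ moments yield the same normal limit as Gaussian data. In particular, $8/3$ moments suffice for the $L_2$-distance between short memory series. The exponent cannot be lowered: for symmetric white noise with heavier power tails we obtain a non-central limit theorem on a larger scale. As a consequence there is, for every $p>2$, a consistent test with a standard normal null limit which needs $p$ moments, involves no bandwidth and allows fractional long memory. For $p=4r/(2r-1)$ with even $r$ it detects alternatives of order $n_1^{-1/(2r)}$, and no test of asymptotic level $\alpha$ for this class of models achieves a smaller order.
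\end{abstract}

\section{Introduction}

Whether two stationary time series have the same second order structure is a basic question in the classification of signals and of financial assets. It is usually treated as a test for the equality of their spectral densities $f_{11}$ and $f_{22}$ [see for example Coates and Diggle (1986), Eichler (2008) or Dette and Paparoditis (2009)]. Dette et al.\ (2011) avoided the choice of a bandwidth by estimating the $L_2$-distance through sums of squared periodograms. Preu{\ss} and Hildebrandt (2013) carried this idea over to samples of different lengths [see also Caiado et al.\ (2009), Jentsch and Pauly (2012) and, for a minimax test for Gaussian series, Nadin et al.\ (2026)]. Their theorem concerns Gaussian linear processes, but they report good simulation results for GARCH and long memory models, and their application is to stock returns. The tail index of such data is often estimated to be below four [see Cont (2001)]. Sample autocovariances of GARCH models then converge at a slow rate to non-Gaussian limits [see Davis and Mikosch (1998) and Mikosch and St\u{a}ric\u{a} (2000)], and a squared periodogram does not even have a finite mean.

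The existing theory leaves this range open. Laws of large numbers for the empirical distribution of the periodogram hold with two moments [see Freedman and Lane (1980) and Shao and Wu (2007)], and Knight (1991) treats infinite variance. The central limit theorems for nonlinear functionals of the raw periodogram which are known to us require at least four moments [see Kokoszka and Mikosch (2000), Fa\"y et al.\ (2002) and the discussion in Fa\"y (2010)]. Sample autocorrelations can be asymptotically normal with two moments [see Anderson and Walker (1964)], but this relies on independent innovations and fails for GARCH models.

The aim of this paper is to determine how many moments a periodogram test for
\begin{equation}\label{null}
\mathrm H_0:\quad f_{11}=f_{22}
\end{equation}
really needs. Suppose that the statistic estimates $\int\Psi(f_{11},f_{22})$, where $\Psi$ vanishes to the order $r\ge2$ under \eqref{null}. For smooth kernels and the weakly dependent models of Section 2 the answer is
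\[
p(r)=\frac{4r}{2r-1},\qquad\text{that is}\qquad p(2)=\frac83,\quad p(3)=\frac{12}5,\quad p(4)=\frac{16}7,\ \dots
\]
With $p(r)$ moments the limit is normal and depends on second order quantities only [see Theorem \ref{thm1}]. With fewer moments the statistic can diverge under the null hypothesis [see Theorem \ref{thm2}]. Thus the estimator of the $L_4$-distance, a polynomial of degree eight in the data, needs fewer moments than the estimator of the $L_2$-distance. Roughly speaking, the largest of $n$ observations with $p$ moments perturb the realized spectrum by $o(n^{2/p-1})$. The statistic feels only the $r$-th power of this perturbation, which has to be compared with the sampling error $n^{-1/2}$. Since $p(r)\downarrow2$, we obtain a pivotal test under any moment condition beyond the second, and its detection rate is optimal for $p=p(r)$ with even $r$ [see Theorem \ref{thm3}].

The dichotomy resembles the one between the theorems of Breuer and Major (1983) and of Dobrushin and Major (1979) and Taqqu (1979), with heavy tails in the role of long memory. The proof combines a cumulant expansion [see Barbour (1986) and Erd\H{o}s et al.\ (2019)] with a self-consistent Gaussian comparison of the kind used for random matrices by Knowles and Yin (2017). The point specific to our problem is that the order $r$ keeps all derivatives of the statistic bounded on the scale of the largest observation.

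\section{The test statistic}

Let $n=n_1\le n_2\le n^C$ and $n_2/n_1\to Q\in[1,\infty]$. Here and below $C$ and $c$ are positive constants whose values may change. We observe
\begin{equation}\label{model}
X_t^{(j)}=\sum_{l\in\Z}\psi_l^{(j)}Z_{t-l}^{(j)},\qquad t=1,\dots,n_j,\quad j=1,2,
\end{equation}
where the real coefficients are square summable. The centered stationary process $Z_t=(Z_t^{(1)},Z_t^{(2)})$ is a measurable function of $(e_t,e_{t-1},\dots)$ for an i.i.d.\ sequence $(e_t)$, and its components may be dependent. We write $f_{ij}$ and $f^Z_{ij}$ for the (cross) spectral densities of $X$ and $Z$ and assume the following for $j=1,2$.

\begin{itemize}
\item[(A1)] There is a $p_j\in(2,3)$ such that $\E|Z_0^{(j)}|^{p_j}<\infty$ and
\[
\big\|Z_0^{(j)}-\E(Z_0^{(j)}\mid e_0,\dots,e_{-l})\big\|_{p_j}\le C\exp(-cl),\qquad l\ge0 .
\]
Moreover, $f^Z_{jj}\ge c$.
\item[(A2)] For $0<\lambda\le\pi$ the series $\psi_j(\lambda)=\sum_l\psi^{(j)}_le^{-il\lambda}$ converges to a nonzero value, and for some $\gamma>1/2$ and all $N\ge1$
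\[
\Big|\sum_{l\ge N}\psi_l^{(j)}e^{-il\lambda}\Big|+\Big|\sum_{l\le-N}\psi_l^{(j)}e^{-il\lambda}\Big|\le C|\psi_j(\lambda)|\,(1+N\lambda)^{-\gamma}.
\]
\end{itemize}
The model may depend on $n$. In that case the constants, the exponents and the squared coherency $K=|f_{12}|^2/(f_{11}f_{22})$ are kept fixed, and $|Z_0^{(j)}|^{p_j}$ has to be uniformly integrable.

No density is required for $Z_t$. A GARCH(1,1) process $Z_t=\sigma_te_t$, $\sigma_t^2=a_0+a_1Z_{t-1}^2+b_1\sigma_{t-1}^2$, satisfies (A1) with exponent $p$ if $\E|e_0|^p<\infty$ and $\E(a_1e_0^2+b_1)^{p/2}<1$, since the recursion for $\sigma_t^2$ is then a contraction in $L^{p/2}$ [see Shao and Wu (2007) for further models]. Condition (A2) holds if $\sum_l|l|^\gamma|\psi_l^{(j)}|<\infty$ and $\psi_j$ has no zeros on $[0,\pi]$. By summation by parts it also holds for causal invertible FARIMA filters with $0\le d<1/2$, where $\gamma=1-d$.

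Let $I_j(\lambda)=(2\pi n_j)^{-1}|\sum_{t\le n_j}X^{(j)}_te^{-it\lambda}|^2$. Following Preu{\ss} and Hildebrandt (2013), we evaluate both periodograms at the frequencies $\lambda_k=2\pi k/n$ of the shorter series and shift the second one by one index. Fix $\nu\in\{1,2\}$, let $\mathcal K$ be the set of positive multiples of $\nu$ up to $n/2-1$, and put $m=|\mathcal K|$ and $f=f_{22}$. For a continuous function $w$ on $[0,\pi]$ we consider
\begin{equation}\label{stat}
T_n=\frac1{\sqrt m}\sum_{k\in\mathcal K}w(\lambda_k)\,\phi\Big(\frac{I_1(\lambda_k)}{f(\lambda_k)},\frac{I_2(\lambda_{k+1})}{f(\lambda_k)}\Big).
\end{equation}
By a \emph{kernel} we mean a function $\phi\in C^\infty((0,\infty)^2)$ such that for all $a,b\ge0$
\begin{equation}\label{kernel}
|(x\partial_x)^a(y\partial_y)^b\phi(x,y)|\le C_{ab}\,(1+x+y+|\log x|+|\log y|)^{C_{ab}} .
\end{equation}
If $\phi$ is homogeneous of degree $b$, the unknown $f$ cancels for $w=f^b$. For $b=0$ this also works when $f$ has a pole at the origin. To accommodate logarithms and discrete data, the values of $\phi$ in \eqref{stat} are cut off at $\pm n^{1/10}$, and undefined summands are set to zero. If $|\phi|\le C(1+x+y)^C$, the cut-off is inactive with probability tending to one in Theorems \ref{thm1} and \ref{thm2} [see \eqref{event}].

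Let $E_1,E_2$ be independent standard exponential variables and $L_a$ the Laguerre polynomials. The distance which belongs to $\phi$ is $\Psi(u,v)=\E\phi(uE_1,vE_2)$. Differentiating the exponential densities gives
\[
c_{ab}:=\E\big[\phi(E_1,E_2)L_a(E_1)L_b(E_2)\big]=\frac{(-1)^{a+b}}{a!\,b!}\,\partial_u^a\partial_v^b\Psi(1,1).
\]
We say that $\phi$ has \emph{rank at least $r$} if $c_{ab}=0$ for $a+b<r$. Every centered, symmetric and scale invariant kernel, such as $\log^2(x/y)-\pi^2/3$, has rank at least two, because $\Psi$ is then an even function of $\log(u/v)$. The kernel $\frac1{r!}\sum_a\binom ra^2x^a(-y)^{r-a}$ yields $\Psi=(u-v)^r$ and has rank $r$. Finally put
\[
\vartheta_h=\Big(\frac{\sin(\pi Qh)}{\pi Qh}\Big)^2\quad(h\ge1),\qquad \varrho_1(\lambda)=\frac{K(\lambda)}Q,\qquad\varrho_h=0\quad(h\ge2),
\]
where all these quantities are zero for $Q=\infty$, and $0^0=1$. Our main result is the following.

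\begin{satz}\label{thm1}
Let $\phi$ be a kernel of rank at least $r\ge2$. Assume {\rm(A1)}, {\rm(A2)} and
\begin{equation}\label{mom}
\sqrt{n_1}\;n_j^{-r(1-2/p_j)}=O(1),\qquad j=1,2,
\end{equation}
which holds in particular for $p_1=p_2=4r/(2r-1)$. Suppose that $f_{11}/f_{22}=1+m^{-1/(2r)}(g+o(1))$ uniformly on $(0,\pi]$, where $g$ is continuous on $[0,\pi]$; under \eqref{null} we have $g=0$. Then
\[
T_n\weak N\Big(\frac{(-1)^rc_{r0}}\pi\int_0^\pi w\,g^r\,d\lambda,\ \sigma^2\Big)
\]
with
\begin{equation}\label{var}
\sigma^2=\frac1\pi\int_0^\pi w^2\Big\{\sum_{a,b}c_{ab}^2+2\sum_{h=\nu,2\nu,\dots}\ \sum_{a,b}\binom{a+b}a\,c_{0,a+b}\,c_{ab}\,\varrho_h^a\,\vartheta_h^b\Big\}\,d\lambda .
\end{equation}
\end{satz}

The next theorem describes what happens when \eqref{mom} fails. Let $J_0$ be the Bessel function and write $\log J_0(2\sqrt v)=-\sum_{l\ge1}\rho_lv^l$. Then $\rho_1=1$ and $\rho_2=1/4$, and all $\rho_l$ are positive by the product formula for $J_0$. For $2<\kappa<3$ consider a Poisson process on $(0,\infty)$ with intensity $\kappa x^{-\kappa-1}dx$. Let $S_1$ be the sum of the squares of its points, compensated to have mean zero, and let $S_l$, $l\ge2$, be the sum of their $2l$-th powers. Define $\Theta_a=\Theta_a(\kappa)$ by the formal identity
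\begin{equation}\label{theta}
\sum_{a\ge0}\Theta_a\frac{v^a}{a!}=\exp\Big(-\sum_{l\ge1}\rho_lS_lv^l\Big),
\end{equation}
so that $\Theta_0=1$, $\Theta_1=-S_1$ and $\Theta_2=S_1^2-S_2/2$.

\begin{satz}\label{thm2}
Let $\phi$ be a kernel of rank at least $r\ge2$ and $w=1$. Let $X^{(1)}$ and $X^{(2)}$ be independent i.i.d.\ sequences with fixed symmetric laws of variance one, and suppose that $\PP(|X_0^{(j)}|>x)\sim(b_j/x)^{\kappa_j}$ with $2<\kappa_j<3$. Put $\theta_j=b_j^2n_j^{2/\kappa_j-1}$ and $\theta=\max(\theta_1,\theta_2)$. If $\theta_j/\theta\to\omega_j$ and $\sqrt n\,\theta^r\to\infty$, then
\[
\frac{T_n}{\sqrt m\,\theta^r}\weak\sum_{a+b=r}c_{ab}\,\omega_1^a\,\omega_2^b\,\Theta_a(\kappa_1)\,\Theta_b'(\kappa_2),
\]
where $\Theta$ and $\Theta'$ come from independent Poisson processes. The limit is almost surely nonzero unless all coefficients $c_{ab}\omega_1^a\omega_2^b$ in the sum vanish.
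\end{satz}

\begin{rem}{\rm
If $Q<\infty$ and $2<p<p(r)$, choose $\kappa_1=\kappa_2\in(p,p(r))$. Theorem \ref{thm2} gives white noise with $p$ moments for which $|T_n|\to\infty$ in probability, for every kernel of rank exactly $r$. Hence the exponent $p(r)$ is sharp. A much longer second series may have heavier tails: for $n_2\asymp n_1^\tau$, $\tau\ge1$, condition \eqref{mom} reads $p_1\ge p(r)$ and $p_2\ge p(r\tau)$. The second bound is sharp if $c_{0r}\ne0$, as one sees by taking $\kappa_1>p(r)$ and $\kappa_2<p(r\tau)$.
}\end{rem}

\begin{rem}{\rm
Let $\hat D^2$ be the estimator of $\frac1{4\pi}\int_{-\pi}^\pi(f_{11}-f_{22})^2$ proposed by Preu{\ss} and Hildebrandt (2013). Up to two boundary terms, $\sqrt n\hat D^2$ equals $\sqrt{m/n}\,T_n$ with $\nu=1$, $w=f^2$ and $\phi=(x^2+y^2)/2-2xy$. The nonzero coefficients are $c_{20}=c_{02}=1$ and $c_{11}=-2$. For a fixed model with $f_{11}=f_{22}=f$ continuous on $[0,\pi]$, assumptions (A1) with $p_1=p_2=8/3$ and (A2) therefore imply
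\[
\sqrt n\,\hat D^2\weak N\Big(0,\ \frac1{2\pi}\int_0^\pi f^4\Big\{6+2\sum_{h\ge1}\vartheta_h^2+2\varrho_1^2-8\varrho_1\vartheta_1\Big\}\,d\lambda\Big).
\]
This covers GARCH(1,1) returns with tail index three. For independent series and integer $Q$ it is the limit stated in that paper for Gaussian data, while for other $Q$ the small term $\sum_h\vartheta_h^2$ has to be added. In the setting of Theorem \ref{thm2} with equal laws, equal lengths and $\kappa_j<8/3$, the limit is $(S_1-S_1')^2-(S_2+S_2')/2$ instead.
}\end{rem}

\begin{rem}{\rm
For $r=1$ the formula gives the classical four moments. We exclude this case, since its limit involves the fourth cumulant. Note also that dependence between the series is modelled on a common time axis. The rescaled time matching used by Preu{\ss} and Hildebrandt (2013) for correlated series of different lengths is not covered by \eqref{model}.
}\end{rem}

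\section{Size and power of a pivotal test}

Given $p>2$, choose an even $r\ge2$ with $p(r)\le p$, and let $P_r$ be the Legendre polynomial of degree $r$. We use the statistic
\[
T_{n,r}=\frac1{\sqrt m}\sum_{k\in\mathcal K}P_r\Big(\frac{I_1(\lambda_k)-I_2(\lambda_{k+1})}{I_1(\lambda_k)+I_2(\lambda_{k+1})}\Big),
\]
which is a single component of the smooth test of Neyman (1937), applied to periodogram ratios. We take $\nu=2$; if the series are known to be independent, $\nu=1$ is also allowed. Put
\begin{equation}\label{sigr}
\sigma_r^2(Q)=\frac1{2r+1}+2\sum_{h=\nu,2\nu,\dots}\ \sum_{b\ge r}\Big(\frac{r(r+1)\,b!\,(b-1)!}{(b-r)!\,(b+r+1)!}\Big)^2\vartheta_h^b ,
\end{equation}
which equals $1/(2r+1)$ for integer $Q$. With the standard normal distribution function $\Phi$ and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$, we reject \eqref{null} if
\begin{equation}\label{test}
T_{n,r}>\sigma_r(n_2/n_1)\,u_{1-\alpha}.
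\end{equation}
No variance, tail index or memory parameter has to be estimated.

\begin{satz}\label{thm3}
Let $r\ge2$ be even, and consider the sequences of models which satisfy {\rm(A1)} and {\rm(A2)} with $p_1=p_2=4r/(2r-1)$.
\begin{itemize}
\item[(a)] Under \eqref{null} the rejection probability of the test \eqref{test} tends to $\alpha$.
\item[(b)] For every fixed model with $f_{11}\not\equiv f_{22}$ it tends to one.
\item[(c)] Under the local alternatives of Theorem \ref{thm1} it tends to
\[
\Phi\Big(\binom{2r+1}r^{-1}\frac1{\pi\sigma_r(Q)}\int_0^\pi g^r\,d\lambda-u_{1-\alpha}\Big).
\]
\item[(d)] Let $0<\delta_n=o(n^{-1/(2r)})$. Suppose that a test has asymptotic level $\alpha$ along all of these sequences which satisfy \eqref{null}. Then its asymptotic power against independent Gaussian white noises with variances $1$ and $1+\delta_n$ is at most $\alpha$.
\end{itemize}
\end{satz}

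A larger $r$ thus costs power, and part (d) shows that the loss in the rate is forced by the weaker moment assumption. These statements are asymptotic, and we do not report a simulation study.

\section{Appendix: Technical details}

Constants and $o(\cdot)$-terms are uniform in all frequency and time indices, but they may depend on fixed orders of moments and derivatives. For matrices $\|\cdot\|$ is the operator norm.

\medskip\noindent
{\bf Proof of Theorem \ref{thm1}:} We also prove a bound which is needed for Theorem \ref{thm2}. Assume (A1) and (A2), let $\phi$ have rank at least $r\ge2$, and let $\beta=\beta_n$ satisfy
\begin{equation}\label{beta}
\max_jn_j^{1/p_j-1/2}\le C\beta,\qquad\beta\le n^{-3\eps},\qquad\sup|f_{11}/f_{22}-1|\le C\beta^2
\end{equation}
for some fixed $\eps\in(0,1/10]$. We show that
\begin{equation}\label{bound}
T_n=O_P(\Upsilon),\qquad\Upsilon:=1+\sqrt m\,\beta^{2r}.
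\end{equation}
In the situation of Theorem \ref{thm1} we take $\beta=m^{-1/(4r)}$, so that \eqref{beta} holds and $\Upsilon=2$. We write $k_*=\min(k,n/2-k)$ and $w_k=w(\lambda_k)$.

\medskip\noindent
{\bf Step 1: The Fourier transforms.} Put
\[
z_{jk}=\psi_j(\lambda_k)^{-1}\big(2\pi n_jf^Z_{jj}(\lambda_k)\big)^{-1/2}\sum_{t=1}^{n_j}X_t^{(j)}e^{-it\lambda_k},
\]
so that $|z_{jk}|^2=I_j(\lambda_k)/f_{jj}(\lambda_k)$. The coefficient of $Z_t^{(j)}$ in the sum is $e^{-it\lambda_k}\sum_{l=1-t}^{n_j-t}\psi_l^{(j)}e^{-il\lambda_k}$. Hence (A2) gives
\begin{equation}\label{bart}
z_{jk}=\big(2\pi n_jf^Z_{jj}(\lambda_k)\big)^{-1/2}\sum_{t\in\Z}\big(1_{[1,n_j]}(t)+R_{jkt}\big)e^{-it\lambda_k}Z_t^{(j)},
\end{equation}
where $|R_{jkt}|\le C(1+|t|\lambda_k)^{-\gamma}+C(1+|t-n_j|\lambda_k)^{-\gamma}$. In particular $n_j^{-1}\sum_t|R_{jkt}|^2\le C/k$. The covariances of $Z$ decay exponentially by (A1). Therefore, up to errors $O(k_*^{-1/2}+l_*^{-1/2})$,
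\begin{equation}\label{cov}
\begin{aligned}
&\E z_{jk}z_{j'l}=0,\qquad\E z_{1k}\bar z_{1l}=1_{k=l},\qquad|\E z_{1k}\bar z_{2l}|=1_{k=l}\sqrt{K(\lambda_k)n_1/n_2},\\
&\E z_{2k}\bar z_{2l}=\Big(\frac{f^Z_{22}(\lambda_k)}{f^Z_{22}(\lambda_l)}\Big)^{1/2}\frac1{n_2}\sum_{t=1}^{n_2}e^{-it(\lambda_k-\lambda_l)} .
\end{aligned}
\end{equation}
For $k\neq l$ the last expression is $O(1/|k-l|)$, and its squared modulus tends to $\vartheta_h$ if $|k-l|=h$ is fixed.

Next let $\lambda<\lambda'\le\min(2\lambda,\pi)$ and $N=\lceil1/(\lambda'-\lambda)\rceil$. In $\psi_j(\lambda')-\psi_j(\lambda)$ we bound the terms with $|l|\ge N$ by (A2), and the remaining ones by summation by parts and (A2). The result is $C(|\psi_j(\lambda)|+|\psi_j(\lambda')|)(\lambda'/\lambda-1)^{1/2}$. It follows, first for $\lambda'/\lambda$ close to one and then by iteration, that $|\psi_j(\lambda')/\psi_j(\lambda)-1|\le C(\lambda'/\lambda-1)^{1/2}$. So the $f_{jj}$ are continuous on $(0,\pi]$, and $f(\lambda_{k+1})/f(\lambda_k)=1+O(k^{-1/2})$.

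Put $x_k=f_{11}(\lambda_k)/f(\lambda_k)$ and
\[
D_k=\Big(\sqrt{x_k}\,z_{1k},\ \sqrt{f(\lambda_{k+1})/f(\lambda_k)}\,z_{2,k+1}\Big)\in\mathbb C^2=\R^4,\qquad F(z)=\phi(|z_1|^2,|z_2|^2).
\]
Apart from the cut-off, $T_n=m^{-1/2}\sum_kw_kF(D_k)$.

\medskip\noindent
{\bf Step 2: Truncation.} For $s=(j,t)$ define
\[
A_s=n_j^{-1/2}(1+|t|/n_j)^{-\gamma},\qquad\zeta_s=A_sZ_t^{(j)}/\beta,\qquad\pi_s=(A_s/\beta)^{p_j}.
\]
By \eqref{bart} we have $D_k=\beta\sum_sv_{ks}\zeta_s$ with deterministic vectors $|v_{ks}|\le C$. Moreover $\sum_sA_s^2\le C$, and \eqref{beta} gives $\sum_s\pi_s\le C$ and $\max_sA_s/\beta\to0$.

Let $\zeta_s^{[l]}=\E(\zeta_s\mid e_t,\dots,e_{t-l})$ and $M=\lceil\log^2n\rceil$, and put
\[
Y_s=\max\big(-1,\min(\zeta_s^{[M]},1)\big),\qquad\Delta_s=\zeta_s^{[M]}-Y_s,\qquad\tilde D_k=\beta\sum_sv_{ks}Y_s .
\]
From now on $s$ is restricted to $|t|\le n^{C_0}$. For large $C_0$, this restriction and the replacement of $\zeta_s$ by $\zeta_s^{[M]}$ change $D_k$ by $O(n^{-10})$ in $L^2$. Uniform integrability is preserved by conditional expectations, so that $\sum_s\PP(\Delta_s\ne0)\to0$. We claim that also
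\begin{equation}\label{cums}
\begin{aligned}
&\sum_s|\E Y_s|+\sum_{s,s'}\big|\Cov(Y_s,Y_{s'})-\Cov(\zeta_s^{[M]},\zeta_{s'}^{[M]})\big|\to0,\\
&\sum_{s_1,\dots,s_a}|\cum(Y_{s_1},\dots,Y_{s_a})|\to0\qquad\text{for every }a\ge3 .
\end{aligned}
\end{equation}
To see this, call variables $U_s$ \emph{$q$-regular} if $\E|U_s|^q\le C\pi_s$ and if for each $l$ there is a function $U_s^{[l]}$ of $e_t,\dots,e_{t-l}$ with $\E|U_s-U_s^{[l]}|^q\le C\pi_s\exp(-cl)$. Call them \emph{$q$-small} if in addition $\E|U_s|^q=o(\pi_s)$. In the following three cases the approximation is obtained by replacing $M$ with $\min(l,M)$.
\begin{itemize}
\item $\zeta_s^{[M]}$ and $Y_s$ are $p_j$-regular by (A1).
\item $Y_s$ is $q$-small for $q\ge3$. Regularity follows from $|Y_s|\le1$. Smallness follows from uniform integrability, $A_s/\beta\to0$ and $|Y_s|^q\le|\zeta_s^{[M]}|^{p_j}\min(1,|\zeta_s^{[M]}|)^{q-p_j}$.
\item $\Delta_s$ is $q$-small for $1\le q\le2$. Indeed, $|\Delta_s|^q\le|\zeta_s^{[M]}|^{p_j}1\{|\zeta_s^{[M]}|>1\}$. For $l\le M$ the difference $|\Delta_s-\Delta_s^{[l]}|$ is at most $|\zeta_s^{[M]}-\zeta_s^{[l]}|$ and vanishes outside an event of probability $C\pi_s$, so that H\"older's inequality gives regularity.
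\end{itemize}
Consider a joint cumulant of $a$ regular variables whose exponents satisfy $\sum1/q=1$, and suppose that one of them is small. By H\"older's inequality it is $o(\max\pi_s)$. Let $d$ be the diameter of its set of time indices and $l+1\ge d/(a-1)$ the largest gap. If $d>0$, the cumulant of the approximations of order $l$ vanishes by independence. By multilinearity the original cumulant is therefore also $O(\max\pi_s\exp(-cd))$. Since $\sum_s\pi_s\le C$, the sum of these cumulants over all indices tends to zero by dominated convergence.

With all exponents equal to $a$ this gives the second line of \eqref{cums}. The difference of covariances is $-\Cov(\Delta_s,\zeta_{s'}^{[M]})-\Cov(Y_s,\Delta_{s'})$, and here we give $\Delta$ the exponent conjugate to the $p_j$ of the other variable. Finally $\E Y_s=-\E\Delta_s=o(\pi_s)$. This proves \eqref{cums}.

Each $\tilde D_k-\E\tilde D_k$ consists of $2(M+1)$ sums of independent bounded variables with bounded total variance. By Bernstein's inequality, with probability tending to one
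\begin{equation}\label{event}
\max_{k\in\mathcal K}|D_k-\tilde D_k|\le n^{-2},\qquad\max_{k\in\mathcal K}|\tilde D_k|\le C\log^3n .
\end{equation}
The indices with $k_*<n^{1/3}$ contribute $O(n^{1/3+1/10-1/2})=o(1)$ to $T_n$ and are omitted from now on.

Let $\mu_k=\E\tilde D_k$, and let $\Sigma=(\Sigma_{kl})$ be the covariance matrix of $(\tilde D_k)$, with $4\times4$ blocks. By \eqref{cums} its entries differ by $o(\beta^2)$ from the covariances of $(D_k)$. Together with \eqref{cov} we get
\begin{equation}\label{sigma}
\begin{aligned}
&\mu_k=o(\beta),\qquad\Sigma_{kk}=\tfrac12\operatorname{diag}(x_k,x_k,1,1)+o(\beta^2)+O(k_*^{-1/2}),\\
&\|\Sigma_{kl}\|\le C/|k-l|+n^{-c}\quad(k\ne l),\qquad\|\Sigma\|+\sum_l\|\Sigma_{kl}\|^2\le n^{o(1)} .
\end{aligned}
\end{equation}
For the last bound, note that the variables $\beta Y_s/A_s$ are $M$-dependent with bounded variances, so their covariance matrix has norm $O(M)$. The matrix $(A_sv_{ks})$ has norm $O(\sqrt{\log n})$. Indeed, the main term of \eqref{bart} has bounded norm by Parseval's identity, after summing over $t$ in each residue class modulo $n$, and the remainder has squared Frobenius norm at most $C\sum_k1/k$. Finally $\sum_l\|\Sigma_{kl}\|^2\le4\|\Sigma\|^2$.

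\medskip\noindent
{\bf Step 3: Smoothing of the kernel.} Let $U$ be either $\tilde D_k$ or a pair $(\tilde D_k,\tilde D_l)$ with $\|\Sigma_{kl}\|\le1/4$. We first show
\begin{equation}\label{cf}
|\E\exp(i\langle\xi,U\rangle)|\le\exp(-c|\xi|^2)\qquad\text{for }|\xi|\le n^{2/5},
\end{equation}
by a conditioning argument in the spirit of G\"otze and Hipp (1983). Put $S=\langle\xi,U\rangle$, so that $\Var S\ge|\xi|^2/5$ by \eqref{sigma}. Divide $\Z$ into intervals of length $M^3$, and let $S_b$ be the part of $S$ which belongs to the $b$-th interval. Let $\mathcal G$ be generated by those $e_t$ for which $t$ is among the last $M$ points of an interval. Given $\mathcal G$, the $S_b$ are independent. The variables $V_b=1-|\E(e^{iS_b}\mid\mathcal G)|^2$ with even $b$ are independent, and so are those with odd $b$. The Cauchy--Schwarz inequality gives
\[
|\E e^{iS}|\le\E\prod_b(1-V_b)^{1/2}\le\exp\Big(-\frac12\sum_b\E V_b\Big).
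\]
We have $\E V_b=\E(1-\cos(S_b-S_b'))$ for a conditionally independent copy $S_b'$. With $p=\min(p_1,p_2)$, the inequality $1-\cos x\ge x^2/2-|x|^p$ yields
\[
\sum_b\E V_b\ge\Var S-\Var\E(S\mid\mathcal G)-2^p\sum_b\E|S_b|^p .
\]
The last sum is at most $CM^{3p}|\xi|^pn^{1-p/2}=o(|\xi|^2)$. The variables $\E(Y_s\mid\mathcal G)$ are $M$-dependent, and they are constant unless $t$ is among the first or last $M$ points of an interval. For a suitable shift of the partition these indices satisfy $\sum A_s^2\le CM^{-2}$. Hence $\Var\E(S\mid\mathcal G)\le C|\xi|^2/M$, and \eqref{cf} follows.

Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put
\[
F_n(z)=F(z)\,\eta(|z|/\log^4n)\prod_{j=1}^2\big(1-\eta(n^{1/3}|z_j|)\big).
\]
By \eqref{kernel} the derivatives of order $a$ of $F_n$ are bounded by $n^{a/3+o(1)}$. Its Fourier transform is therefore bounded by $n^{o(1)}(1+n^{-1/3}|\xi|)^{-a}$ for every $a$. On its support $|\nabla F_n(z)|\le n^{o(1)}/\min_j|z_j|$, so that $\int|\nabla F_n|^2\le n^{o(1)}$. Write $F_n=F^\flat+F^\sharp$, where $\hat F^\flat(\xi)=\hat F_n(\xi)\eta(n^{-\eps}|\xi|)$. Then
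\begin{equation}\label{flat}
\sup|\nabla^aF^\flat|\le n^{a\eps+o(1)},\qquad\int(F^\sharp)^2\le n^{-2\eps+o(1)} .
\end{equation}
We apply Fourier inversion and \eqref{cf} to the functions $\eta(n^{1/3}|z_j|/3)$, $(F^\sharp)^2$ and $F^\sharp\otimes F^\sharp$, on $\R^2$, $\R^4$ and $\R^8$ respectively. In each case the range $|\xi|>n^{2/5}$ contributes $O(n^{-10})$. Since $\hat F^\sharp$ vanishes for $|\xi|\le n^\eps$, we obtain for the two complex components $\tilde D_{k,j}$ of $\tilde D_k$
\[
\PP(|\tilde D_{k,j}|\le3n^{-1/3})\le Cn^{-2/3},\qquad\E F^\sharp(\tilde D_k)^2\le n^{-2\eps+o(1)},\qquad\E F^\sharp(\tilde D_k)F^\sharp(\tilde D_l)=O(n^{-10}),
\]
where the last relation requires $\|\Sigma_{kl}\|\le1/4$. By \eqref{sigma} this fails for at most $n^{o(1)}$ indices $l$ for each $k$. Hence $m^{-1/2}\sum_kw_kF^\sharp(\tilde D_k)\to0$ in $L^2$.

On the event \eqref{event} the $k$-th summand of \eqref{stat} is $w_kF_n(\tilde D_k)+O(1/n)$, unless $\min_j|\tilde D_{k,j}|\le3n^{-1/3}$. There are $O_P(n^{1/3})$ such exceptions, and each causes an error $O(n^{1/10})$. Altogether
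\begin{equation}\label{red}
T_n=T(Y)+o_P(1),\qquad\text{where}\quad T(y)=\frac1{\sqrt m}\sum_kw_kF^\flat\Big(\beta\sum_sv_{ks}y_s\Big).
\end{equation}
We write $\partial^aT$ for any partial derivative of order $a$ in the variables $y_s$. By \eqref{beta} and \eqref{flat}, for each fixed $a$ and large $n$,
\begin{equation}\label{crude}
\sup_y|\partial^aT(y)|\le n^{1-2a\eps}.
\end{equation}

\medskip\noindent
{\bf Step 4: The Gaussian case.} Let $G=(G_s)$ be Gaussian, independent of $Y$, and with the same mean and covariance. Put $N_k=\beta\sum_sv_{ks}G_s$. We show that
\begin{equation}\label{gauss}
\|\partial^aT(G)\|_q\le C\Upsilon\qquad\text{for all fixed }a\ge0,\ q\ge1,
\end{equation}
and that in the situation of Theorem \ref{thm1} all moments of $T(G)$ converge to those of the asserted limit.

\emph{Means.} Let $H(\mu,V)$ be the expectation of $F$ under $N(\mu,V)$. It is smooth near $(0,V_0)$, where $V_0$ is half the identity matrix. A $\mu$-derivative of order $a$ at this point is the expectation of $F$ times a polynomial of degree $a$. As $F$ does not depend on the two phases, we may average the polynomial over them, which leaves a polynomial in $(|z_1|^2,|z_2|^2)$ of degree at most $a/2$. By the rank condition the derivative vanishes for $a<2r$. By the heat equation each $V$-derivative of $H$ is a multiple of a second $\mu$-derivative. So the Taylor expansion of $H$ at $(0,V_0)$ contains only monomials of weight at least $2r$, if $\mu$ has weight one and $V-V_0$ has weight two.

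For $N_k$ we can move derivatives from $F^\flat$ to the Gaussian density. The function $F-F_n$ then contributes $n^{-2/3+o(1)}$, and $F^\sharp$ contributes $O(n^{-10})$ by Fourier inversion. With $\beta_k=\beta+k_*^{-1/4}$, \eqref{sigma} yields
\begin{equation}\label{means}
\E\nabla^aF^\flat(N_k)=\nabla_\mu^aH(\mu_k,\Sigma_{kk})+O(n^{-3/5})=O\big(\beta_k^{\max(2r-a,0)}+n^{-3/5}\big).
\end{equation}
Each derivative of $T$ produces a factor $\beta$. Since $r\ge2$, we have $\beta_k^{2r}\le C(\beta^{2r}+1/k_*)$, and so
\[
|\E\partial^aT(G)|\le\frac C{\sqrt m}\sum_k\big(\beta_k^{2r}+n^{-3/5}\big)\le C\Upsilon .
\]
In the situation of Theorem \ref{thm1} the same estimate shows that the indices with $k_*\le n^{3/4}$ contribute $o(1)$ to $\E T(G)$. For the others $k_*^{-1/2}=o(\beta^2)$, and the Taylor expansion gives
\[
H(\mu_k,\Sigma_{kk})=\Psi\big(1+\beta^2g(\lambda_k),1\big)+o(\beta^{2r})=m^{-1/2}\big\{(-1)^rc_{r0}\,g(\lambda_k)^r+o(1)\big\}.
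\]
Hence $\E T(G)$ converges to the asserted mean.

\emph{Variance.} We expand $F^\flat(N_k)$ into Wiener chaoses [see Janson (1997)]. The component of order $a$ has norm at most $C|\E\nabla^aF^\flat(N_k)|$. The correlation of the components of order $a$ at $k$ and $l$ is bounded in modulus by the $a$-th power of the largest canonical correlation of $N_k$ and $N_l$, which is at most $\min(1,C\|\Sigma_{kl}\|)$.

By \eqref{means} the components of orders one, two and three have norm $O(n^{-c})$. Their contribution to $\Var T(G)$ is $n^{-2c+o(1)}$, by the bound on $\|\Sigma\|$ for order one and by the bound on $\sum_l\|\Sigma_{kl}\|^2$ for the other two. For the remaining components, \eqref{sigma} gives $\|\Sigma_{kl}\|^4\le C|k-l|^{-4}+Cn^{-2c}\|\Sigma_{kl}\|^2$. So the pairs with $|k-l|>h_0$ contribute $O(h_0^{-3})+o(1)$.

For a fixed lag $h=l-k$ we may replace $F^\flat$ by $F$, because $\E(F^\flat-F)(N_k)^2\to0$. We may also pass to the limit in \eqref{cov}, since $F$ is continuous almost everywhere and $F(N_k)$ has bounded moments. The lag $h=0$ gives $\sum c_{ab}^2$. For $h\ge1$ the limit consists of jointly circular standard complex Gaussian variables $(x,y)$ and $(x',y')$. Here $x$ is independent of the other three, $x'$ is independent of $y'$, $|\E y\bar x'|^2=\varrho_h$ and $|\E y\bar y'|^2=\vartheta_h$. As $(-1)^aa!L_a(|z|^2)$ is the Wick product of $z^a\bar z^a$, Wick's formula gives
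\[
\E\,L_d(|y|^2)L_a(|x'|^2)L_b(|y'|^2)=1_{d=a+b}\binom{a+b}a\varrho_h^a\vartheta_h^b .
\]
Passing to Riemann sums and letting $h_0\to\infty$, we find $\Var T(G)\to\sigma^2$.

\emph{Higher moments.} Recall that a centered $L$-Lipschitz function of a standard Gaussian vector has $L^q$-norm at most $C_qL$. We write $(N_k)=(\mu_k)+\Sigma^{1/2}W$ with $W$ standard Gaussian. For $a\ge1$ the variable $\partial^aT(G)$ is a function of $W$ with Lipschitz constant $\beta^an^{(a+1)\eps+o(1)}=o(1)$. Together with the bound on its mean, this proves \eqref{gauss} for $a\ge1$.

For $a=0$ we argue as in Chatterjee (2009). Write $T(G)-\E T(G)=B(W)$. Then $|\nabla B|\le n^{\eps+o(1)}$ and $\|\nabla^2B\|\le n^{2\eps-1/2+o(1)}$. With an independent copy $W'$ put
\[
\Gamma=\int_0^1\E\big(\langle\nabla B(W),\nabla B(uW+\sqrt{1-u^2}\,W')\rangle\bigm|W\big)\,du .
\]
The Gaussian covariance identity gives $\E\Gamma=\E B^2$ and $\E B^q=(q-1)\E B^{q-2}\Gamma$ for integers $q\ge2$. The Lipschitz constant of $\Gamma$ is $n^{3\eps-1/2+o(1)}=o(1)$. Hence
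\[
\E B^q=(q-1)\,\E B^2\,\E B^{q-2}+o\big(\|B\|_q^{q-2}\big).
\]
By induction the even moments are bounded, and then all moments converge to those of $N(0,\sigma^2)$. This completes Step 4.

\medskip\noindent
{\bf Step 5: Comparison.} Let $\bar Y=Y-\E Y$, let $R$ be fixed, and let $\Lambda$ be a smooth function whose partial derivatives of order $R$ are bounded by $L$. We use the expansion
\begin{equation}\label{expansion}
\E\bar Y_s\Lambda(\bar Y)=\sum_{a=1}^{R-1}\frac1{a!}\sum_{s_1,\dots,s_a}\cum(Y_s,Y_{s_1},\dots,Y_{s_a})\,\E\partial_{s_1}\cdots\partial_{s_a}\Lambda(\bar Y)+O(M^RL).
\end{equation}
For completeness we give the argument. Let $U$ be a bounded function of the coordinates within time distance $bM$ of $s$. Let $\bar Y'$ be obtained by setting the coordinates within distance $(b+1)M$ to zero. Since $U$ and $\bar Y'$ are independent,
\[
\E U\Lambda(\bar Y)=\E U\,\E\Lambda(\bar Y)+\E(U-\E U)\big(\Lambda(\bar Y)-\Lambda(\bar Y')\big).
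\]
A Taylor expansion of $\Lambda(\bar Y')$ around $\bar Y$ turns the last term into expressions of the same form as the left side, with derivatives of $\Lambda$ and with $b+1$ in place of $b$. We start with $U=\bar Y_s$ and iterate, always stopping at derivatives of total order $R$. This produces a linear combination of the expected derivatives of order less than $R$, with coefficients that do not depend on $\Lambda$, and $O(M^R)$ remainders of size $O(L)$. For polynomials of degree less than $R$ the remainders vanish, and \eqref{expansion} holds exactly by the relation between moments and cumulants. As the expected derivatives of such a polynomial can be prescribed freely, this identifies the coefficients.

Now put $Y(u)=\E Y+\sqrt u\,\bar Y+\sqrt{1-u}\,(G-\E Y)$ for $0\le u\le1$. We differentiate $\E\Lambda(Y(u))$ in $u$ and apply \eqref{expansion} conditionally on $G$. The covariance terms cancel by Gaussian integration by parts. As there are $O(n^{C_0})$ indices $s$, \eqref{cums} gives
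\begin{equation}\label{compare}
\sup_u\big|\E\Lambda(Y(u))-\E\Lambda(G)\big|\le o(1)\max_{3\le b\le R}\ \sup_u|\E\partial^b\Lambda(Y(u))|+n^{C_0+1}\sup|\partial^{R+1}\Lambda| ,
\end{equation}
where the maxima include all partial derivatives of the indicated orders.

Fix an even $q$ and put
\[
\mathcal N=\Upsilon+\max_{0\le a\le1/\eps}\ \sup_u\|\partial^aT(Y(u))\|_q<\infty .
\]
We apply \eqref{compare} to $\Lambda=(\partial^aT)^q$ with $a\le1/\eps$. By \eqref{crude}, $|\partial^{R+1}\Lambda|\le Cn^{q-2R\eps}$, so the last term is $o(1)$ for a sufficiently large fixed $R$. Every $\partial^b\Lambda$ is a sum of a bounded number of products of $q$ derivatives of $T$. Each factor has $L^q$-norm at most $\mathcal N$, by definition if its order is at most $1/\eps$ and by \eqref{crude} otherwise. H\"older's inequality and \eqref{gauss} therefore yield
\[
\mathcal N^q\le C\Upsilon^q+o(1)\,\mathcal N^q+o(1),
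\]
and so $\mathcal N\le C\Upsilon$. In view of \eqref{red} this proves \eqref{bound}.

If $\Upsilon=2$, a further application of \eqref{compare} to $\Lambda=T^q$ shows that $\E T(Y)^q-\E T(G)^q\to0$ for every $q\in\N$. The theorem follows from Step 4, the method of moments and \eqref{red}. $\hfill\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm2}:} Let $\phi_r=\sum_{a+b=r}c_{ab}L_a(x)L_b(y)$, so that $\phi-\phi_r$ has rank at least $r+1$. Choose $p_j\in(2,\kappa_j)$ so close to $\kappa_j$ that $\beta=\max_jn_j^{1/p_j-1/2}$ satisfies $\beta^{2r+2}=o(\theta^r)$. By \eqref{bound} the kernel $\phi-\phi_r$ contributes $o_P(\sqrt m\,\theta^r)$. Since the approximation \eqref{red} is linear in the kernel, it suffices to treat $\phi_r$, and by \eqref{event} we can ignore the cut-off.

Put $\xi_s=X_t^{(j)}/\sqrt{n_j}$ for $s=(j,t)$. With probability tending to one all $|\xi_s|\le1$, so we may replace $\xi_s$ by $\xi_s1\{|\xi_s|\le1\}$. Then $\E\xi_s=0$ and $\E|\xi_s|^q\le1/n_j$ for $q\ge2$.

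Expand $m^{-1}\sum_{k\in\mathcal K}|z_{1k}|^{2a}|z_{2,k+1}|^{2b}$, $a+b\le r$, as a sum over tuples of indices $s$. For a given tuple let $q_s$ be the number of occurrences of $s$ in unconjugated factors minus the number in conjugated factors. The tuples with $q_s=0$ for all $s$ add up to the expression obtained when the exponentials are replaced by independent uniform phases and averaged.

Let $\mathcal R$ be the sum over the other tuples. The coefficient of such a tuple has modulus $\chi(\sum_sq_st)$, where $\chi(x)=|m^{-1}\sum_{k\in\mathcal K}e^{-ix\lambda_k}|$. This function has period $n$, and the sum of $\chi^2$ over a period is $n/m$. Consequently
\[
n_j^{-1}\sum_{t=1}^{n_j}\chi(qt+x)^2\le C/n\qquad\text{for }0<|q|\le r,\ x\in\Z .
\]
A pair of tuples contributes to $\E|\mathcal R|^2$ only if each of its indices occurs at least twice. The corresponding moment is then at most the product of $1/n_j$ over the distinct indices. We bound the product of the two coefficients by the mean of their squared moduli. For each of the finitely many patterns of coincidences we sum first over an index with $q_s\ne0$. This gives $\E|\mathcal R|^2\le C/n$, so that
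\[
T_n=\sqrt m\sum_{a+b=r}c_{ab}\bar L_a^{(1)}\bar L_b^{(2)}+O_P(1)+o_P(\sqrt m\,\theta^r),
\]
where $\bar L_a^{(j)}$ is the average of $L_a(|\sum_t\xi_{(j,t)}e^{i\varphi_t}|^2)$ over independent uniform phases $\varphi_t$.

Now $\sum_aL_a(x)u^a/a!=e^uJ_0(2\sqrt{ux})$, and $J_0$ is the characteristic function of the uniform distribution on the unit circle. Hence, with probability tending to one,
\[
\sum_{a\ge0}\frac{\bar L_a^{(j)}}{\theta_j^a}\frac{v^a}{a!}=e^{v/\theta_j}\prod_{t=1}^{n_j}J_0\big(2|\xi_{(j,t)}|\sqrt{v/\theta_j}\big)=\exp\Big(-\sum_{l\ge1}\rho_lS^{(j)}_{l,n}v^l\Big)
\]
as power series in $v$, where
\[
S^{(j)}_{1,n}=\frac1{n_j\theta_j}\sum_t\big((X_t^{(j)})^2-1\big),\qquad S^{(j)}_{l,n}=\frac1{(n_j\theta_j)^l}\sum_t(X_t^{(j)})^{2l}\quad(l\ge2).
\]
The points $|X_t^{(j)}|/\sqrt{n_j\theta_j}$ converge to the Poisson process with intensity $\kappa_jx^{-\kappa_j-1}dx$ [see Resnick (2007), Chapter 7]. The points below $\delta$ contribute a variance $O(\delta^{4-\kappa_j})$ to $S^{(j)}_{1,n}$ and a mean $O(\delta^{2l-\kappa_j})$ to $S^{(j)}_{l,n}$, $l\ge2$. The expected sum of the squares of the points above $\delta$ converges, because $\kappa_j>2$. Thus $(S^{(j)}_{1,n},\dots,S^{(j)}_{r,n})$ converges in distribution to $(S_1,\dots,S_r)$, and the assertion follows from \eqref{theta}.

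It remains to show that the limit is nonzero. Given all other points, the $r$ largest points have a joint density. The map from their squares to the first $r$ power sums has a nonzero Vandermonde Jacobian. So $(S_1,\dots,S_r)$ has a density. The same holds for $(\Theta_1,\dots,\Theta_r)$, since $\Theta_a$ equals $-a!\rho_aS_a$ plus a polynomial in $S_1,\dots,S_{a-1}$. A nonzero polynomial in two independent vectors with densities vanishes with probability zero. $\hfill\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm3}:} The function $\phi=P_r((x-y)/(x+y))$ satisfies \eqref{kernel}, because $x\partial_x$ and $y\partial_y$ preserve the polynomials in $x/(x+y)$. With $\delta=(u-v)/(u+v)$, the variable $(uE_1-vE_2)/(uE_1+vE_2)$ has the density $\frac12(1-\delta^2)(1-\delta t)^{-2}$ on $[-1,1]$. Rodrigues' formula and integration by parts give
\begin{equation}\label{psi}
\Psi(u,v)=\frac{(r+1)(1-\delta^2)\,\delta^r}{2^{r+1}}\int_{-1}^1\frac{(1-t^2)^r}{(1-\delta t)^{r+2}}\,dt .
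\end{equation}
Hence $\phi$ has rank $r$, and $\Psi(u,v)>0$ for $u\ne v$ since $r$ is even. For $\delta=0$ the density is uniform, so that $\sum c_{ab}^2=1/(2r+1)$. Furthermore
\[
\sum_bc_{0b}z^b=\Psi(1,1-z)=\int_0^1P_r(2x-1)\frac{1-z}{(1-zx)^2}\,dx ,
\]
and $\int_0^1x^bP_r(2x-1)\,dx$ equals $b!^2/((b-r)!(b+r+1)!)$ for $b\ge r$ and zero otherwise. Therefore
\[
c_{0b}=\frac{r(r+1)\,b!\,(b-1)!}{(b-r)!\,(b+r+1)!}\quad(b\ge r),\qquad c_{r0}=c_{0r}=\binom{2r+1}r^{-1}.
\]
If $\nu=2$ or $K=0$, only the terms with $a=0$ remain in the sum over $h$ in \eqref{var}, and $\sigma^2=\sigma_r^2(Q)$. As \eqref{sigr} is continuous in $Q\in[1,\infty]$, parts (a) and (c) follow from Theorem \ref{thm1}.

For (b) note that \eqref{cov} and \eqref{cums} do not use any relation between $f_{11}$ and $f_{22}$. Let $\lambda_k\to\lambda$ and $\lambda_l\to\lambda'$ with distinct $\lambda,\lambda'\in(0,\pi)$. By the method of cumulants, $z_{1k}$, $z_{2,k+1}$, $z_{1l}$ and $z_{2,l+1}$ converge jointly to independent standard complex Gaussian variables. Since $|P_r|\le1$, dominated convergence of the first two moments gives
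\[
m^{-1/2}\,T_{n,r}\xrightarrow{\ P\ }\frac1\pi\int_0^\pi\Psi\big(f_{11}(\lambda),f_{22}(\lambda)\big)\,d\lambda ,
\]
which is positive by \eqref{psi}.

For (d) let $p=p(r)$, so that $1-2/p=1/(2r)$. Start from the two Gaussian white noises and add $n^{1/p}B_t$ to the first one. Here the $B_t$ are i.i.d., independent of both series, and equal to $\pm1$ with probability $\delta_nn^{-2/p}/2$ each and to zero otherwise. Both series are now white noise with variance $1+\delta_n$, so \eqref{null} holds. Moreover $\E|n^{1/p}B_t|^p=n^{1/(2r)}\delta_n\to0$, which gives (A1) including uniform integrability, and (A2) is trivial. The probability that any observation has been changed is at most $n^{1/(2r)}\delta_n\to0$. Hence the rejection probabilities of any test under this null sequence and under the alternative differ by $o(1)$. $\hfill\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
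\item Anderson, T.\,W. and Walker, A.\,M. (1964). On the asymptotic distribution of the autocorrelations of a sample from a linear stochastic process. \emph{Ann. Math. Statist.} 35.
\item Barbour, A.\,D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72.
\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13.
\item Caiado, J., Crato, N. and Pe\~na, D. (2009). Comparison of time series with unequal length in the frequency domain. \emph{Comm. Statist. Simulation Comput.} 38.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
\item Coates, D.\,S. and Diggle, P.\,J. (1986). Tests for comparing two estimated spectral densities. \emph{J. Time Ser. Anal.} 7.
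\item Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quant. Finance} 1.
\item Davis, R.\,A. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. \emph{Ann. Statist.} 26.
\item Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. \emph{J. Time Ser. Anal.} 32.
\item Dette, H. and Paparoditis, E. (2009). Bootstrapping frequency domain tests in multivariate time series with an application to comparing spectral densities. \emph{J. R. Stat. Soc. Ser. B} 71.
\item Dobrushin, R.\,L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\item Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. \emph{J. Multivariate Anal.} 99.
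\item Erd\H{o}s, L., Kr\"uger, T. and Schr\"oder, D. (2019). Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7.
\item Fa\"y, G. (2010). Moment bounds for non-linear functionals of the periodogram. \emph{Stochastic Process. Appl.} 120.
\item Fa\"y, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. \emph{J. Time Ser. Anal.} 23.
\item Freedman, D. and Lane, D. (1980). The empirical distribution of Fourier coefficients. \emph{Ann. Statist.} 8.
\item G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jentsch, C. and Pauly, M. (2012). A note on using periodogram-based distances for comparing spectral densities. \emph{Statist. Probab. Lett.} 82.
\item Knight, K. (1991). On the empirical measure of the Fourier coefficients with infinite variance data. \emph{Statist. Probab. Lett.} 12.
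\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169.
\item Kokoszka, P. and Mikosch, T. (2000). The periodogram at the Fourier frequencies. \emph{Stochastic Process. Appl.} 86.
\item Mikosch, T. and St\u{a}ric\u{a}, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Ann. Statist.} 28.
\item Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.
\item Neyman, J. (1937). ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.} 20.
\item Preu{\ss}, P. and Hildebrandt, T. (2013). Comparing spectral densities of stationary time series with unequal sample sizes. \emph{Statist. Probab. Lett.} 83; arXiv:1207.5659.
\item Resnick, S.\,I. (2007). \emph{Heavy-Tail Phenomena}. Springer.
\item Shao, X. and Wu, W.\,B. (2007). Asymptotic spectral theory for nonlinear time series. \emph{Ann. Statist.} 35.
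\item Taqqu, M.\,S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\end{list}

\end{document}
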